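# One random weighting makes Basis Pursuit Denoising nearly minimax sparse on the convex hull of any dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the number of atoms selected by Basis Pursuit Denoising, with a constraint on the residual and no assumption on the dictionary. The $l^1$ norm receives weights in $[1,1+\eta]$, for a fixed $\eta\in(0,1]$. They are drawn once, from an explicit law which depends only on $\eta$ and on the number $P$ of atoms.

Let $K$ be the convex hull of the origin and of the atoms, taken with their permitted signs. Suppose that every point of $K$ has a $k$-term approximation of precision $\tau$. For a Euclidean residual, we prove that the solution of precision $\tau$ uses $O(k\log^3P)$ atoms. With probability at least $1-1/P$, this holds simultaneously for all $\tau$ and all data within $\tau/2$ of $K$.

If instead $K$ has a continuous encoding of precision $\tau$ by $k$ real numbers, the bound is $O(k\log^2P)$. This order is optimal: there is a dictionary on which no positive weights do better, and on which equal weights select $P/2$ atoms although $k$ is bounded.

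When the residual is measured in an arbitrary norm, both bounds hold provided that the competing method has precision $\tau/\log P$.

**AMS Classification:** 41A45, 41A46, 49N15, 52B11, 90C25

**Keywords:** Basis Pursuit, sparse approximation, predual problem, random weights, nonlinear widths

## 1 Introduction

### 1.1 Recollection on Basis Pursuit Denoising and sparsity

Let $A$ be an $N$-by-$P$ matrix, whose columns $A^i$ are called atoms. Given $b\in\mathbb R^N$ and $\tau>0$, one would like to approximate $b$ within $\tau$ using few atoms. Finding the smallest number is NP-hard [20]. Basis Pursuit Denoising (BPDN) [5] therefore solves

$$(D)\qquad \min_x\ \|x\|_1\quad\text{under the constraint}\quad\|Ax-b\|\le\tau,$$

possibly with sign constraints on $x$.

Malgouyres and Zeng [15] solve the non negative Euclidean version of $(D)$ through its predual, by a Predual Proximal Point Algorithm (PPPA). They allow very coherent dictionaries, such as translation invariant ones, and they count non-zero coordinates when assessing a result. This raises a question about the model itself: *on such a dictionary, is the solution of $(D)$ sparse?*

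In general it is not. Section 3.1 gives a dictionary and a datum for which four atoms reach precision $\tau/2$, whereas $(D)$ uses $P/2$ atoms to reach precision $\tau$.

The remedy starts from two remarks in the perspectives of [15]. The right-hand side $\mathbf 1_P$ of the predual constraints is a free parameter, which [15] proposes to multiply by a scalar. Also, a change of data fidelity term affects the objective of the predual. It leaves the feasible polyhedron unchanged, and this polyhedron determines the possible supports. We perturb each entry of $\mathbf 1_P$ separately. This controls the supports for all data at once, and the method applies to any norm on the residual.

### 1.2 Existing results

#### 1.2.1 Sparsity of $l^1$ minimizers

The known bounds on the support rest on restricted eigenvalue or restricted isometry hypotheses [3, 8, 9]. If $J$ is the support and $c$ is the rescaled residual, the basic inequality is

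$$\#J\le\|A^J\|_{2\to2}^2\,\|c\|_2^2,\tag{1}$$

where $A^J$ contains the columns indexed by $J$. For coherent unit atoms, $\|A^J\|_{2\to2}^2$ can be of order $\#J$, and then (1) gives no information. Results which hold for every matrix, such as [4], bound the prediction error and not the support.

For unit atoms, the simplest case of our Theorem 2 replaces $\|A^J\|_{2\to 2}^2$ in (1) by $C(\log P/\eta)^2$.

#### 1.2.2 Greedy algorithms and widths

By Maurey's argument [21], every point of the convex hull of unit vectors in a Euclidean space has a $k$-term approximation with error at most $k^{-1/2}$. The Orthogonal Matching Pursuit attains this rate [7]. Li and Siegel [13] bound its error by the entropy numbers of the convex hull, so that it adapts to the dictionary. These theorems concern greedy algorithms in Hilbert spaces. We know of no published counterpart for the minimizer of an $l^1$ model.

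Continuous encodings were proposed as a benchmark for nonlinear approximation by DeVore, Howard and Micchelli [6].

#### 1.2.3 Random perturbations

Meinshausen and Bühlmann [17] use random $l^1$ weights for variable selection, under sparse eigenvalue hypotheses. Li and Singer [14] perturb the whole matrix in order to shorten the regularization path. Exponential perturbations of a right-hand side appear in Kelner and Spielman [11]. Our law for the weights is modeled on the exponential shifts of Miller, Peng and Xu [18], which make near ties unlikely at a given point. Here near ties must be controlled at every point of a polyhedron, in arbitrary dimension.

### 1.3 Sketch of the argument

- The support of a solution is contained in the set of constraints active at the predual solution. For data within $\tau/2$ of the convex hull of the atoms, the predual solution has norm at most $4/\tau$.
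- Under our law, a weight is less likely to fall just above a given level than below it, up to an error of order $1/P$. A fixed point is therefore unlikely to satisfy all the constraints while nearly saturating many of them.
- We pass from one point to all points by a Gaussian change of measure in the Euclidean case, and by a combinatorial covering in the general case.
- The cost of this passage is governed by the Bernstein numbers of $A$. These are small whenever a good approximation method exists.

### 1.4 Notation and hypotheses

Throughout, $P\ge2$, $\eta\in(0,1]$, and

$$L=\ln(1+P)>1,\qquad \delta=\eta/L .$$

The matrix $A$ is arbitrary unless stated otherwise. The residual is measured in a norm $\|\cdot\|$ on $\mathbb R^N$, whose dual norm is $\|\cdot\|_*$. The number of non-zero entries of $x$ is $\|x\|_0$. The letter $C$ denotes absolute constants.

A set $I\subset\{1,\dots,P\}$ lists the atoms which may take both signs. The usual BPDN has $I=\{1,\dots,P\}$, and the model of [15] has $I=\emptyset$. We set

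$$X=\{x\in\mathbb R^P: x_i\ge0\text{ for }i\notin I\},\qquad K=\{Ax: x\in X,\ \|x\|_1\le1\}.$$

We write $\varphi_i(t)=|t|$ if $i\in I$, and $\varphi_i(t)=t$ otherwise. For positive weights $w$, we put $\|x\|_w=\sum_iw_i|x_i|$.

The Kolmogorov widths and the Bernstein numbers of the dictionary are

$$\rho_m=\min_{\dim E\le m}\ \max_i\ \operatorname{dist}_2(A^i,E),\qquad 
\beta_m=\sup_{\dim Y=m+1}\ \min_{z\in Y,\ \|z\|_1=1}\|Az\|.$$

Here $E$ and $Y$ are subspaces of $\mathbb R^N$ and $\mathbb R^P$ respectively, and $\beta_m=0$ for $m\ge P$.

### 1.5 Organization of the paper

Section 2.1 describes the predual, and Section 2.2 states the two main theorems. They are proved in Sections 2.3 and 2.4. Section 2.5 applies them to sparse recovery and to the PPPA. Lower bounds are given in Section 3 and open questions in Section 4.

## 2 Building the weighted model

### 2.1 The predual formulation

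We consider

$$(D_w)\qquad \min_{x\in X}\ \|x\|_w\quad\text{under the constraint}\quad\|Ax-b\|\le\tau .$$

This is $(D)$ for the rescaled atoms $A^i/w_i$, so no new solver is needed. Its predual is

$$(P_w)\qquad\min_{d\in F_w}\ \tau\|d\|_*-d^tb,\qquad F_w=\{d\in\mathbb R^N:\varphi_i(d^tA^i)\le w_i\text{ for all }i\}.$$

For $c\in F_w$, the set of active constraints is $J(c)=\{i:\varphi_i(c^tA^i)=w_i\}$.

For all $x\in X$ and $d\in F_w$, we have

$$\|x\|_w\ \ge\ d^tAx\ \ge\ d^tb-\|d\|_*\|Ax-b\|.\tag{2}$$

In particular, if $\|Ax-b\|=\tau$ and both inequalities are equalities, then $x$ solves $(D_w)$ and $d$ solves $(P_w)$.

**Lemma 1.** *Assume that $x^0\in X$ and $\|Ax^0-b\|\le\tau/2$. Then $(D_w)$ and $(P_w)$ have solutions. Any solutions $x^*$ and $c^*$ satisfy $\operatorname{supp}x^*\subset J(c^*)$ and*

$$\|c^*\|_*\le\frac2\tau\left(\|x^0\|_w-\|x^*\|_w\right).\tag{3}$$

*Proof.* The problem $(D_w)$ is coercive and strictly feasible. By Fenchel duality [22, Cor. 31.2.1], both problems have solutions and $\|x^*\|_w=(c^*)^tb-\tau\|c^*\|_*$. Hence (2) holds with equalities at $(x^*,c^*)$. The first equality forces $x_i^*(c^*)^tA^i=w_i|x_i^*|$ for every $i$, which gives the inclusion. Applying (2) to $(x^0,c^*)$ gives $\|x^0\|_w\ge\|x^*\|_w+\tau\|c^*\|_*/2$. $\square$

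### 2.2 The weights and the main statements

Let $U_1,\dots,U_P$ be independent and uniform on $[0,1]$, and set

$$w_i=1+\eta\,\frac{\ln(1+PU_i)}{\ln(1+P)} .\tag{4}$$

These weights lie in $[1,1+\eta]$. A solution of $(D_w)$ is therefore feasible for $(D)$, and its $l^1$ norm is at most $1+\eta$ times the optimal one.

We compare $(D_w)$ with two kinds of competitors. For an integer $k\ge1$ and $\varepsilon>0$, consider the following properties.

- $\mathcal S(k,\varepsilon)$: every $b\in K$ is within $\varepsilon$ of a linear combination of at most $k$ atoms.
- $\mathcal C(k,\varepsilon)$: there are a continuous map $\Phi:K\to\mathbb R^k$ and a map $\Psi:\mathbb R^k\to\mathbb R^N$ with $\|b-\Psi(\Phi(b))\|\le\varepsilon$ for every $b\in K$.

The first describes the worst case of exhaustive search on $K$, with unrestricted coefficients. In the second, the competitor need not use the dictionary at all.

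**Theorem 1.** *Fix $A$, $I$ and the norm, and draw $w$ by (4). Call $(n,\varepsilon)$ admissible if, for some $k\geq 1$, either $\mathcal C(k,\varepsilon)$ holds and $n=k$, or $\mathcal S(k,\varepsilon)$ holds and $n=kL$.*

*Each of the following statements holds with probability at least $1-1/P$, simultaneously for all admissible $(n,\varepsilon)$, all $\tau>0$, all $b$ within $\tau/2$ of $K$, and all solutions $x^*$ of $(D_w)$.*

1. *If the norm is Euclidean,*
$$\|x^*\|_0\le C\,n\,\frac{L^2}{\eta^2}\left(1+\frac{\varepsilon^2}{\tau^2}\right).$$
2. *For an arbitrary norm,*
$$\|x^*\|_0\le C\,n\,L^2\,(1+P)^{256\,\varepsilon/(\eta\tau)}.$$
*In particular, $\|x^*\|_0\le CnL^2$ when $\varepsilon\le\eta\tau/L$.*

Data of any size are covered by multiplying $b$, $\tau$ and $K$ by a common factor. The comparison is with the worst case of the competitor on $K$, and not with its performance on the particular datum.

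Theorem 1 follows from a statement on the polyhedron $F_w$, in which no datum appears.

**Theorem 2.** *Fix $A$, $I$ and the norm, and draw $w$ by (4). Each of the following statements holds with probability at least $1-1/P$.*

1. *For all $c\in F_w$ and all $m\ge0$,*
$$\#J(c)\le10(m+1)L+\left(\frac{16L}{\eta}\,\rho_m\|c\|_2\right)^2 .$$
2. *For all $c\in F_w$ and all $m\ge1$,*
$$\#J(c)\le700\,mL^2\,(1+P)^{4\beta_m\|c\|_*/\eta}.$$

### 2.3 Proof of Theorem 2

#### 2.3.1 An exponential moment

For $a,\kappa>0$, define the score of a weight $\omega$ at a level $s$ by

$$\ell(s,\omega)=\begin{cases}-1&\text{if }\omega<s,\\ \kappa&\text{if }s\le\omega\le s+a,\\ 0&\text{if }\omega>s+a.\end{cases}$$

For $s\in\mathbb R^P$, let $\Sigma(s,w)=\sum_i\ell(s_i,w_i)$.

**Lemma 2.** *If $(e^\kappa-1)(e^{a/\delta}-1)\le1-e^{-1}$, then $\mathbb E\,e^{\Sigma(s,w)}\le e$ for every fixed $s\in\mathbb R^P$.*

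*Proof.* Let $G$ be the distribution function of $w_i$. It is continuous, and $G(t)+1/P=e^{(\bar t-1)/\delta}/P$, where $\bar t$ is the projection of $t$ onto $[1,1+\eta]$. Consequently

$$G(t+a)-G(t)\le(e^{a/\delta}-1)\left(G(t)+1/P\right)\qquad\text{for all }t\in\mathbb R.$$

It follows that

$$\mathbb E\,e^{\ell(s_i,w_i)}=1-(1-e^{-1})G(s_i)+(e^\kappa-1)\big(G(s_i+a)-G(s_i)\big)\le1+1/P .$$

We conclude by independence. $\square$

#### 2.3.2 Proof of Theorem 2, point (1)

Set $h=\delta/16$, $a=4h$ and $\kappa=1$. Lemma 2 applies, since $(e-1)(e^{1/4}-1)<1/2$.

**Rounding.** Let $T=(1+2h\mathbb Z)\cap[1-2h,1+\eta]$. For $t\in\mathbb R$, let $[t]$ be the largest element of $T$ which is at most $t-h$. If there is none, let $[t]=1-2h$. Define

$$\psi(r)=\begin{cases}0&\text{if }r<-h,\\ 1&\text{if }|r|\le h,\\ -1&\text{if }r>h.\end{cases}$$

Then

$$\ell([t],\omega)\ge\psi(t-\omega)\qquad\text{for all }t\in\mathbb R,\ \omega\in[1,1+\eta].\tag{5}$$

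Indeed, if $|t-\omega|\le h$, then $t-3h<[t]\le t-h$, so that $[t]\le\omega\le[t]+4h$. If $t<\omega-h$, then $[t]\le\omega$ and the score is non negative. In the remaining case, $\psi(t-\omega)=-1$.

**The good event.** Fix $m$, and let $E$ attain the minimum defining $\rho_m$. Let $\Pi$ be the orthogonal projection onto $E$. Write $A^i=\Pi A^i+\rho_mv^i$ with $\|v^i\|_2\le1$, taking $v^i=0$ if $\rho_m=0$. For $u\in E$ and $g\in\mathbb R^N$, define $s(u,g)\in T^P$ by

$$s_i(u,g)=\left[\varphi_i\big(u^tA^i+h\,g^tv^i\big)\right].$$

For fixed $g$, this vector is determined by the outcomes of the tests

$$\pm(u^tA^i+h\,g^tv^i)\ge \theta+h,\qquad \theta\in T,\ \theta\ge1 .$$

There are $M\le18LP$ tests, they are affine in $u$, and $M+1\le(1+P)^4$. After a slight lowering of all thresholds, each list of outcomes is realized on an open cell of an arrangement of at most $M$ hyperplanes in $E$. Such an arrangement has at most $\sum_{j\le m}\binom Mj\le(M+1)^m$ cells [16, Sec. 6.1]. Thus $s(\cdot,g)$ takes at most $e^{4mL}$ values, and these values do not depend on $w$.

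Let $g$ be a standard Gaussian vector, independent of $w$, and put

$$Z_m(w)=\mathbb E_g\ \max_{u\in E}\ e^{\Sigma(s(u,g),w)}.$$

Bounding the maximum by a sum and using Lemma 2, we obtain $\mathbb E_wZ_m\le e^{1+4mL}$. Since $\sum_{m\ge0}e^{-(m+1)L}=1/P$, Markov's inequality shows that, with probability at least $1-1/P$,

$$\ln Z_m(w)\le1+4mL+(m+1)L\le5(m+1)L\qquad\text{for all }m\ge0.\tag{6}$$

We now fix a vector $w$ satisfying (6), an integer $m$, and any $c\in F_w$.

**Change of measure.** For a bounded measurable function $f$ and $y\in\mathbb R^N$, Jensen's inequality gives

$$\ln\mathbb E\,e^{f(g)}=\ln\mathbb E\,e^{f(y+g)-y^tg-\|y\|_2^2/2}\ \ge\ \mathbb Ef(y+g)-\tfrac12\|y\|_2^2 .$$

This is the device behind the PAC-Bayesian margin bounds of [12]. We apply it with $f(g)=\Sigma(s(\Pi c,g),w)$ and $y=\rho_mc/h$. Notice that

$$(\Pi c)^tA^i+h(y+g)^tv^i=c^tA^i+\xi_i,$$

where $\xi_i=h\,g^tv^i$ is a centered Gaussian variable of variance at most $h^2$. Using (5), we get

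$$\sum_i\mathbb E\,\psi\big(\varphi_i(c^tA^i+\xi_i)-w_i\big)\le\ln Z_m(w)+\frac{\rho_m^2\|c\|_2^2}{2h^2}.\tag{7}$$

**The left-hand side of (7).** Let $\xi$ be centered Gaussian with variance at most $h^2$, and let $r\ge0$. Then

$$\mathbb E\,\psi(\xi-r)=\mathbb P(\xi\ge r-h)-2\,\mathbb P(\xi>r+h).$$

For $r=0$, this is at least $0.84-0.32>1/2$. For every $r\ge0$, it is non negative. This is clear if $\xi=0$. Otherwise the Gaussian tail is log-concave, so the ratio $\mathbb P(\xi>r+h)/\mathbb P(\xi\ge r-h)$ is nonincreasing in $r$, and it is below $1/2$ at $r=0$.

For $i\notin I$, we apply this with $r=w_i-c^tA^i$. For $i\in I$, we use the identity

$$\psi(|t|-w_i)=\psi(t-w_i)+\psi(-t-w_i),$$

which holds because $w_i>h$, and we apply the estimate with $r=w_i\mp c^tA^i\geq 0$. In both cases, the $i$-th term of (7) is non negative, and it is at least $1/2$ if $i\in J(c)$.

Therefore $\#J(c)\le2\ln Z_m(w)+\rho_m^2\|c\|_2^2/h^2$. With (6), this proves point (1). $\square$

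#### 2.3.3 Proof of Theorem 2, point (2)

Fix integers $m,j\ge1$, and set

$$\gamma=j\delta,\qquad \mathcal B=\{c\in\mathbb R^N:\beta_m\|c\|_*\le\gamma\}.$$

A *test* is a triple $(i,\sigma,\theta)$, where $\theta\in(1+\gamma\mathbb Z)\cap[1-2\gamma,1+\eta]$ and $\sigma=\pm1$. We allow $\sigma=-1$ only for $i\in I$. The number of tests is $M\le2P(L+3)$, so $M+1\le(1+P)^3$.

A vector $c$ makes the test *positive* if $\sigma c^tA^i>\theta+\gamma$, and *negative* if $\sigma c^tA^i<\theta-\gamma$. Otherwise it leaves the test undecided. A set of tests is *shattered* by $\mathcal H\subset\mathcal B$ if every assignment of signs to these tests is produced by some $c\in\mathcal H$. Let $\operatorname{sh}(\mathcal H)$ be the number of shattered sets. The empty set counts when $\mathcal H\ne\emptyset$.

**Shattered sets are small.** Suppose that $\mathcal B$ shatters $m+1$ tests. They involve distinct atoms, since a real number cannot be both below the smaller and above the larger of two thresholds. By the definition of $\beta_m$, some $z$ supported on these atoms satisfies $\|z\|_1=1$ and $\|Az\|\le\beta_m$.

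Choose $c^+\in\mathcal B$ which places each $(c^+)^tA^i$ on the side of its threshold $\sigma\theta$ given by the sign of $z_i$, at a distance larger than $\gamma$. Choose $c^-\in\mathcal B$ which does the opposite. Then

$$2\gamma<(c^+-c^-)^tAz\le\beta_m\left(\|c^+\|_*+\|c^-\|_*\right)\le2\gamma,$$

which is impossible. Hence $\operatorname{sh}(\mathcal B)\le(M+1)^m\le e^{3mL}$.

**A small family of labelings.** We use the halving argument of Alon, Hanneke, Holzman and Moran [2]; covering bounds of this type go back to [1].

Given $\mathcal H$ and a test, let $\mathcal H_+$ and $\mathcal H_-$ consist of the elements of $\mathcal H$ which make it positive and negative. Neither class shatters a set containing this test. A set shattered by both is still shattered by $\mathcal H$ once the test is added to it. So

$$\operatorname{sh}(\mathcal H)\ge\operatorname{sh}(\mathcal H_+)+\operatorname{sh}(\mathcal H_-).$$

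Given $c\in\mathcal B$, start from $\mathcal H=\mathcal B$ and visit the tests in a fixed order. At each test, guess the sign for which $\operatorname{sh}(\mathcal H_\pm)$ is larger, choosing $+$ in case of a tie.

- If $c$ gives the test the opposite sign, record that sign and replace $\mathcal H$ by the corresponding subclass. We call this a correction.
- Otherwise, record the guess and keep $\mathcal H$.

The recorded labeling agrees with $c$ on every test that $c$ decides. The class $\mathcal H$ always contains $c$, and each correction at least halves $\operatorname{sh}(\mathcal H)$. There are therefore at most $3mL/\ln2$ corrections. Their positions determine the labeling. As $c$ ranges over $\mathcal B$, we thus obtain at most

$$(M+1)^{3mL/\ln2}\le e^{13mL^2}$$

labelings, and this family does not depend on $w$.

**From labelings to levels.** To a labeling we associate $s\in\mathbb R^P$ as follows. We set $s_i=\theta-\gamma$, where $\theta$ is the largest value for which some test $(i,\sigma,\theta)$ is labeled $+$. If there is no such test, we set $s_i=1$.

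Suppose that the labeling comes from $c\in\mathcal B\cap F_w$. A test labeled $+$ is not negative, so $s_i\le w_i$ for all $i$. If $i\in J(c)$, then $\sigma c^tA^i=w_i$ for an allowed sign $\sigma$. The test with this sign and $\theta\in[w_i-2\gamma,w_i-\gamma)$ is positive, so $s_i\ge w_i-3\gamma$.

Take $a=3\gamma$ and $\kappa=e^{-3j}/2$, which satisfy the hypothesis of Lemma 2. We have just shown that $\Sigma(s,w)\ge\kappa\,\#J(c)$.

**Conclusion.** By Lemma 2 and a union bound, with probability at least $1-e^{-(m+j)L}$, all the vectors $s$ of the family satisfy

$$\Sigma(s,w)\le1+13mL^2+(m+j)L .$$

The failure probabilities sum to $1/P^2$ over $m,j\ge1$. Outside this event, let $c\in F_w$ and $m\ge1$, and choose $j=\lfloor\beta_m\|c\|_*/\delta\rfloor+1$. Then

$$\#J(c)\le2e^{3j}(15+j)\,mL^2\le12\,e^{4j}mL^2\le700\,mL^2e^{4\beta_m\|c\|_*/\delta}.$$

Since $e^{1/\delta}=(1+P)^{1/\eta}$, this is point (2). $\square$

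### 2.4 Proof of Theorem 1

We must show that a good competitor forces $\beta_m$ and $\rho_m$ to be small. The three arguments below are classical in the theory of widths; see respectively [6], [10] and [19] for statements of the same kind. We prove the versions we need.

**Lemma 3.**

1. *If $\mathcal C(k,\varepsilon)$ holds, then $\beta_k\le2\varepsilon$.*
2. *If $\mathcal S(k,\varepsilon)$ holds, then $\beta_m\le16\varepsilon$ for $m=\lfloor9kL\rfloor$.*
3. *If the norm is Euclidean, then $\rho_{2m-1}\le2\sqrt m\,\beta_m$ for all $m\ge1$.*

*Proof.* Write $z=z_+-z_-$ for the decomposition into positive and negative parts. If $\|z\|_1\le1$, both $Az_+$ and $Az_-$ belong to $K$.

(1) Let $\dim Y=k+1$. Apply the Borsuk–Ulam theorem to $z\mapsto\Phi(Az_+)$ on the $l^1$ unit sphere of $Y$. It gives a point $z$ with $\Phi(Az_+)=\Phi(Az_-)$. Then $Az_+$ and $Az_-$ are within $\varepsilon$ of the same vector, and $\|Az\|\le2\varepsilon$.

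(2) Suppose that $\|Az\|\ge r\|z\|_1$ on a subspace $Y$ of dimension $m+1$, with $r>16\varepsilon$. The space $AY$ has dimension $m+1$, and its ball $B$ of radius $r$ is contained in $K-K$. So every point of $B$ is within $2\varepsilon<r/8$ of one of at most $P^{2k}$ subspaces of dimension at most $2k$.

By comparison of volumes, $B$ contains $2^{m+1}$ points at mutual distances larger than $r/2$. Their approximations have norm at most $9r/8$ and mutual distances larger than $r/4$. By volumes again, each subspace contains at most $10^{2k}$ of them. Hence

$$2^{m+1}\le(10P)^{2k}\le e^{6kL},$$

which contradicts $m+1>9kL$.

(3) Put $\rho=\rho_{2m-1}$. We may assume that $\rho>0$, so that $A$ has rank at least $2m$. Choose a set $J$ of $2m$ atoms whose Gram matrix $\Gamma$ has maximal determinant. For $i\in J$, let $E_i$ be the span of the other atoms of $J$. By maximality, $A^i$ is an atom farthest from $E_i$. Therefore

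$$(\Gamma^{-1})_{ii}=\operatorname{dist}_2(A^i,E_i)^{-2}\le\rho^{-2}.$$

Let $\sigma_1\ge\dots\ge\sigma_{2m}$ be the singular values of $A^J$. We have $m\sigma_{m+1}^{-2}\le\operatorname{tr}\Gamma^{-1}\le2m\rho^{-2}$. On the span of the first $m+1$ right singular vectors, we thus have

$$\|Az\|_2\ge\frac{\rho}{\sqrt2}\|z\|_2\ge\frac{\rho}{2\sqrt m}\|z\|_1 .\qquad\square$$

We can now prove Theorem 1. Let $b$ be within $\tau/2$ of $K$. Lemma 1 applies with $\|x^0\|_w\le2$, so

$$\|x^*\|_0\le\#J(c^*)\qquad\text{and}\qquad\|c^*\|_*\le4/\tau .$$

Let $(n,\varepsilon)$ be admissible. Lemma 3 provides an integer $m$ with $1\le m\le9n$ and $\beta_m\le16\varepsilon$. Hence $\beta_m\|c^*\|_*\le64\varepsilon/\tau$, and point (2) of Theorem 2 gives point (2) of Theorem 1.

In the Euclidean case, we apply point (1) of Theorem 2 with the index $2m-1$. By point (3) of Lemma 3,

$$\#J(c^*)\le20\,mL+1024\,m\left(\frac L\eta\,\beta_m\|c^*\|_2\right)^2,$$

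which gives point (1) of Theorem 1. The events of Theorem 2 do not depend on $b$, $\tau$, $n$ or $\varepsilon$, so the bounds are simultaneous. $\square$

### 2.5 Consequences for the Euclidean model

In this section the norm is Euclidean, and $w$ belongs to the event of Theorem 2, point (1).

#### 2.5.1 Bounds in terms of one approximation of the datum

**Corollary 1.** *Assume that $\|A^i\|_2\le1$ for all $i$. Let $x^0\in X$ satisfy $\|Ax^0-b\|_2\le\tau/2$, and let $x^*$ solve $(D_w)$.*

1. *We have $\|x^*\|_0\le C(L/\eta)^2\,\|x^0\|_1^2/\tau^2$.*
2. *Let $S$ be the support of $x^0$, and let $s=\#S$. Suppose that the robust null space inequality*
$$\|z_S\|_1\le\frac{\|z_{S^c}\|_1}{1+\eta}+\nu\sqrt s\,\|Az\|_2$$
*holds for all $z\in\mathbb R^P$. Then $\|x^*\|_0\le C(L/\eta)^2\nu^2s$.*

*Proof.* We have $\rho_0\le1$, and $\|c\|_2\ge1$ whenever $J(c)\neq\emptyset$. Theorem 2 with $m=0$ therefore gives

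$$\#J(c)\le266\,(L/\eta)^2\,\|c\|_2^2\qquad\text{for all }c\in F_w.\tag{8}$$

The first point follows from (3). For the second, we argue as in [9, Lemma 3.1]. The vector $z=x^*-x^0$ satisfies $\|Az\|_2\le3\tau/2$, so

$$\|x^0\|_w-\|x^*\|_w\le(1+\eta)\|z_S\|_1-\|z_{S^c}\|_1\le3\nu\sqrt s\,\tau .$$

By (3), $\|c^*\|_2\le6\nu\sqrt s$, and we apply (8). $\square$

Unlike the bounds in [3, 8, 9], the second point needs no upper bound on the restricted eigenvalues. Inequality (8) also applies to the penalized model $\min_{x\in X}\frac12\|Ax-b\|_2^2+\lambda\|x\|_w$, with $c=(b-Ax^*)/\lambda$.

#### 2.5.2 Uniqueness and the iterates of the PPPA

Almost surely, the atoms indexed by $J(c)$ are linearly independent for every $c\in F_w$. Indeed, fix a set $J$ of dependent atoms and signs $\sigma_i$. The vector $(\sigma_iw_i)_{i\in J}$ has a density, so it almost surely avoids the proper subspace $(A^J)^t\mathbb R^N$. There are finitely many such choices.

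Under the hypothesis of Lemma 1, the solution of $(D_w)$ is then unique. It is $0$ if $\|b\|_2\le\tau$. Otherwise $c^*\neq0$, and equality in (2) forces $b-Ax^*=\tau c^*/\|c^*\|_2$. Since the support of $x^*$ lies in $J(c^*)$, this determines $x^*$.

**Corollary 2.** *Assume, as in [15], that $I=\emptyset$, that the atoms positively generate $\mathbb R^N$, and that $\|b\|_2>\tau$. Run the exact PPPA [15, Table 1] on the atoms $A^i/w_i$, from $c^0=0$, with positive nonincreasing proximal parameters. Then every primal iterate satisfies the bounds of Theorem 1, point (1), and of Corollary 1, under their respective hypotheses and with $C$ replaced by $4C$. Almost surely, the primal iterates also converge linearly to the unique solution.*

*Proof.* The $l$-th primal iterate is a Kuhn–Tucker vector of the proximal step which produces $c^{l+1}\in F_w$. It is therefore supported in $J(c^{l+1})$. The proximal maps are nonexpansive and fix $c^*$, so $\|c^{l+1}\|_2\le2\|c^*\|_2$. The proofs above then apply with $c^{l+1}$ in place of $c^*$.

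By [15, Theorem 1], $c^l$ tends to $c^*$, and the images of the primal iterates under the matrix converge linearly. For large $l$ we have $J(c^{l+1})\subset J(c^*)$. The matrix is injective on vectors supported in $J(c^*)$, so the primal iterates converge at the same rate. $\square$

## 3 Sharpness of the results

### 3.1 The Euclidean case

The following theorem applies to all weights, including weights chosen with knowledge of the dictionary. For $\eta=1$, it only requires them to be positive.

**Theorem 3.** *Let $P=4Q\ge10^5$, let $I=\{1,\dots,P\}$, and let the norm be Euclidean. Put*

$$\Lambda=\min\left(\frac{\ln Q}{2\eta},\ Q^{1/4}\right).$$

*There is a dictionary of $P$ unit atoms, satisfying $\|Az\|_2\ge\|z\|_2/\sqrt2$ for all $z$, with the following property. For all positive weights such that $\min_iw_i\ge(1-\eta)\max_iw_i$, there exist an integer $q\ge4$, a vector $x^0$, a datum $b$ and $\tau>0$ such that:*

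1. *$\|x^0\|_0=q$, $\|x^0\|_1=1$, $\|Ax^0-b\|_2\le\tau/2$ and $\tau^{-2}\le2q$;*
2. *both $\mathcal C(3q,\tau)$ and $\mathcal S(3q,\tau)$ hold;*
3. *$(D_w)$ has a unique solution, and it has at least $\Lambda^2q/12$ non-zero entries.*

*For equal weights, one can take $q=4$ and obtain $P/2$ non-zero entries.*

So, when $\ln Q\le2\eta Q^{1/4}$, the factor $(L/\eta)^2$ has the optimal order in Theorem 1, point (1), for the competitor $\mathcal C$. The same is true in both points of Corollary 1, since the null space inequality holds here with $\nu=\sqrt2$.

*Proof.* Let $\mathbf f_1,\mathbf f_2,\mathbf e_1,\dots,\mathbf e_P$ be an orthonormal basis of $\mathbb R^{P+2}$. The dictionary consists of two groups:

$$A^i=\frac{\mathbf f_1+\mathbf e_i}{\sqrt2}\quad(i\le2Q),\qquad A^i=\frac{\mathbf f_2+\mathbf e_i}{\sqrt2}\quad(i>2Q).$$

Consider the $Q$-th smallest weight of each group. After exchanging the groups and rescaling $w$, we may assume that it equals $1$ in the first group and is at least $1$ in the second. All weights are then at least $1-\eta$.

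**A level at which the weights accumulate.** Define

$$n(t)=\#\{i\le2Q:w_i\le t\},\qquad V(t)=1+\sum_{i\le2Q}(t-w_i)_+^2 .$$

The function $V'$ is Lipschitz and non negative, with $V''=2n$ almost everywhere. Moreover $V(1-\eta)=1$ and $V'(1-\eta)=0$.

Suppose that $2n\le\Lambda^2V$ on $[1-\eta,1]$. Then $(V'+\Lambda V)'\le\Lambda(V'+\Lambda V)$, and therefore $V(1)\le e^{\Lambda\eta}\le\sqrt Q$. This leads to

$$2Q\le2n(1)\le\Lambda^2\sqrt Q\le Q,$$

which is false. We can thus fix $t\in[1-\eta,1]$ with $n(t)>\Lambda^2V(t)/2$.

Let $q$ be an even integer in $[4V(t),6V(t)]$. Then $n(t)\ge\Lambda^2q/12$. Since $\Lambda\ge5$ and $n(t)\le2Q$, we also have $q\le Q$.

**The predual point.** Choose a set $S$ of $q$ atoms of the second group whose weights are at least $1$. Choose signs $(\sigma_i)_{i\in S}$ with zero sum, and put

$$c'=\sqrt2\Big(t\,\mathbf f_1-\sum_{i\le2Q}(t-w_i)_+\mathbf e_i\Big),\qquad c''=\sqrt2\sum_{i\in S}\sigma_i\mathbf e_i,\qquad c=c'+c''.$$

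The product $c^tA^i$ equals $\min(t,w_i)$ on the first group, $\sigma_i$ on $S$, and $0$ elsewhere. Hence $c\in F_w$. The vectors $c'$ and $c''$ are orthogonal, and

$$\|c''\|_2^2=2q\ge8V(t)\ge4\|c'\|_2^2 .$$

In particular, $\|c'\|_2\le\|c\|_2/\sqrt5$.

**The datum.** Let $x^0$ equal $\sigma_i/q$ on $S$ and $0$ elsewhere, so that $Ax^0=c''/(2q)$. Let $x$ be positive on $\{i\le2Q:w_i\le t\}$ and zero elsewhere. Set

$$b=Ax+\frac c{2q},\qquad\tau=\frac{\|c\|_2}{2q}\ge\frac1{\sqrt{2q}} .$$

We have $\|Ax^0-b\|_2\le\|Ax\|_2+\tau/\sqrt5$. Taking $x$ small enough, we obtain point (1).

The pair $(x,c)$ gives equalities in (2), with $\|Ax-b\|_2=\tau$. So $x$ solves $(D_w)$, and every solution has the same residual. As $A$ is injective, $x$ is the only solution. It has $n(t)$ non-zero entries, which proves point (3).

**The competitors.** Maurey's bound gives $\mathcal S(2q,\tau)$, and hence $\mathcal S(3q,\tau)$.

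To encode a point $Az\in K$, let $\hat z$ be the soft thresholding of $z$ at level $1/q$. It depends continuously on $Az$, has at most $q$ non-zero entries, and satisfies $\|z-\hat z\|_2^2\le1/q$. We record the coordinates of $Az$ along $\mathbf f_1$ and $\mathbf f_2$. We also record the product of $\hat z$ with a $2q$-by-$P$ Vandermonde matrix with distinct nodes, which determines $\hat z$. These $2q+2\le3q$ numbers determine $Az$ within $1/\sqrt{2q}\le\tau$. This proves point (2).

For equal weights, the same construction works with $t=1$, $V(t)=1$, $q=4$ and $n(t)=2Q$. $\square$

### 3.2 The case of an arbitrary norm

The power of $P$ in Theorem 1, point (2), cannot be removed.

**Theorem 4.** *Let $r\ge1$ and $M\ge64$ be integers. Set $k=rM$, $P=2^k$, $\varepsilon=32/M$, $\tau=1/2$ and $I=\emptyset$. There are a dictionary of $P$ atoms and a norm for which $\mathcal C(k,\varepsilon)$ holds and the following is true. For every $w\in[1,2]^P$, there is a datum within $\tau/2$ of $K$ for which $(D_w)$ has a unique solution, with at least $\frac13P^{\varepsilon/1024}$ non-zero entries.*

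For weights in $[1,2]$, a bound which is polynomial in $k$ and $\log P$, and valid for all norms, therefore requires $\tau/\varepsilon$ to be at least of order $\log P/\log\log P$.

*Proof.* We equip $\mathbb R^k\times\mathbb R^P$ with the norm $\|(z,z')\|=\|z\|_\infty+\|z'\|_1$. Its dual norm is $\max(\|z\|_1,\|z'\|_\infty)$. The atoms are

$$A^u=(u,\varepsilon\mathbf e_u),\qquad u\in\{-1,1\}^k,$$

where $(\mathbf e_u)$ is the canonical basis of $\mathbb R^P$. Recording the first $k$ coordinates shows that $\mathcal C(k,\varepsilon)$ holds.

For $y\in\{-1,1\}^k$, define

$$H(y)=\max_u\frac{u^ty}{k\,w_u}\in[1/2,1],$$

and let $u(y)$ be a maximizer. Since $u(y)^ty\ge k/2$, the vectors $u(y)$ and $y$ differ in at most $k/4$ coordinates.

**Many maximizers on a small subcube.** Split the coordinates into $M$ blocks of size $r$. By averaging, we can choose one block and fix the coordinates outside it so that the following holds on the resulting subcube $Y$: the mean number of disagreements between $y$ and $u(y)$ inside the block is at most $r/4$.

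By Markov's inequality, at least $2^r/3$ points of $Y$ have at most $3r/8$ such disagreements. By Hoeffding's inequality, a given $u$ is this close to at most $2^re^{-r/32}$ points of $Y$. The set $J=u(Y)$ therefore satisfies

$$\#J\ge\tfrac13e^{r/32}\ge\tfrac13P^{\varepsilon/1024}.$$

**The predual point.** Fix $y\in Y$, and put $v=y/(kH(y))$, so that $\|v\|_1\ge1$. The slacks $s_u=w_u-u^tv$ are non negative. Each function $y'\mapsto u^ty'/(kw_u)$ varies by at most $2/M$ on $Y$, and so does $H$. For $u\in J$, we deduce that

$$s_u=\frac{w_u}{H(y)}\left(H(y)-\frac{u^ty}{k\,w_u}\right)\le\frac{16}M=\frac\varepsilon2 .$$

Let $c=(v,c')$, with $c'=\sum_{u\in J}(s_u/\varepsilon)\mathbf e_u$. Then $c\in F_w$, $J\subset J(c)$, and

$$\|c'\|_\infty\le1/2<\|v\|_1=\|c\|_*.$$

**The datum.** Let $x$ equal $1/(2\#J)$ on $J$ and $0$ elsewhere, and set $b=Ax+\tau(y,0)$. This datum is at distance $\varepsilon/2\le\tau/2$ from $A(x+\mathbf e_y/2)\in K$.

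The pair $(x,c)$ gives equalities in (2), so $x$ solves $(D_w)$. The residual $(z,z')$ of any solution satisfies

$$v^tz+(c')^tz'=\tau\|v\|_1\qquad\text{and}\qquad\|z\|_\infty+\|z'\|_1\le\tau.$$

Because $\|c'\|_\infty<\|v\|_1$, this forces $z'=0$. The last $P$ coordinates of $b$ then determine the solution, which must be $x$. $\square$

## 4 Perspectives

The following questions remain open.

- For fixed $\eta$ and the Euclidean norm, the best factor against exhaustive search lies between $\log^2P$ (Theorem 3) and $\log^3P$ (Theorem 1). We have determined its order only against continuous encodings.
- The lower bounds use data within $\tau/2$ of $K$. A smaller power of the logarithm might suffice for data lying exactly in $K$.
- We do not know how to construct suitable weights deterministically in polynomial time, nor how to certify a given draw.
- Our constants are large and we have run no experiment. The results do not predict the gain on a dictionary of the size used in [15]. Since the model only rescales the atoms, this gain could be measured with existing codes.
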